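# Bounding the Cost of Reranking Questions via Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy search gathers context by drawing $k$ questions from a proposal policy and asking the one expected to leave the least uncertainty about the correct action. With exact scores, every single step improves on the proposal policy. We determine what can happen over a whole dialogue. Suppose that the proposal policy alone needs about $n$ questions. For fixed $k$, the worst case for exact entropy search is $\exp((k-1-\ln k)n\pm O(\sqrt n))$ questions. It is $\Theta(n^k)$ when proposals ignore the history. If the task is also to identify one of $A$ equally likely actions without noise, the worst slowdown is a factor $\Theta(\ln\ln A/\ln\ln\ln A)$. The Monte Carlo implementation behaves very differently. With $a$ simulated answers per candidate, it overrides its proposal policy only $O(a)$ times in expectation, however long the dialogue and however uncertain the action. It therefore needs $O(na)$ questions on every problem, and this is tight. Estimation noise supplies a guarantee that exact scores lack.

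## 1 Introduction

A language model that lacks context can ask for it. Anonymous [2025] improve such an agent by reranking. Their baseline, ReAct, asks whichever question the model proposes. Their Entropy Search draws $k$ proposals, simulates answers to each, and asks the one with the lowest estimated entropy of the final action. Their Lemma 3.8 shows that, with exact scores, the suboptimality of one question decays exponentially in $k$. However, the user pays for the whole dialogue, and a question that is worth little now may be indispensable later.

This paper asks: *How many questions can entropy search need on a problem that its own proposal policy solves in $n$?* Standard analyses of greedy selection rely on diminishing returns, which fail for general correlated features. They also treat estimation noise as a loss. We allow arbitrary dependence between features, and we analyze the estimator itself. Our contributions are:

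- We determine the worst case of exact entropy search in three nested settings, with matching upper and lower bounds (Theorems 3.1, 3.3 and 3.4).
- We prove that sampled entropy search departs from its proposal policy a bounded number of times, independently of the problem (Theorem 3.6). This gives a tight bound that is linear in $n$ (Theorem 3.7). The key step shows that the mean of an empirical entropy controls its entire distribution.

## 2 Background

An *instance* consists of a correct action $Y$, a context $X=(X_1,\dots,X_K)$, and a proposal policy $\omega$. All variables take finitely many values, and their joint law is arbitrary. Question $q$ reveals $X_q$ and may be repeated. A *history* $h$ is a sequence of question–answer pairs whose answers have positive probability. We write $\pi_h$ for the posterior of $Y$ and $g_h(q)=\mathbb I(Y;X_q\mid h)$ for the *gain* of $q$, in nats.

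The policy assigns a distribution $\omega_h$ on questions to each history. It is *static* if $\omega_h$ does not depend on $h$. We compare three agents.

1. **ReAct** asks one draw from $\omega_h$.
2. **Exact entropy search** draws $k\ge2$ independent candidates from $\omega_h$ and asks one of largest gain.
3. **Sampled entropy search** draws candidates in the same way. Independently for each candidate, it simulates $a\ge1$ answers, and for each answer it samples $m\ge2$ actions from the resulting posterior. The candidate's score is the sum of the $a$ empirical entropies of these batches. The lowest score wins.

The third agent is Algorithm 2 of Anonymous [2025], with simulations drawn from the true conditional laws. Ties are broken uniformly. We write $\sigma_h$ for the law of the question asked.

A history is *sufficient* if $\mathbb I(Y;X\mid h)=0$, so that the entropy gap to the full context is zero. Extensions of a sufficient history are sufficient. Let $\tau$ be the number of questions asked until the history is sufficient. Agents do not stop before this time.

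**Definition 2.1** (Solvable Instance)**.** An instance is *$n$-solvable* if, from every history, ReAct reaches a sufficient history within $n$ more questions with probability at least $1/2$.

We use two elementary facts about waiting times.

- **(U)** If an agent finishes within $N$ more rounds with probability at least $p$ from every history, then $\mathbb E\tau\le N/p$. In particular, ReAct has $\mathbb E\tau\le2n$.
- **(L)** If $\tau\ge1$ and $\mathbb P(\tau=t)\le\varepsilon$ for all $t\le1/\varepsilon$, then $\mathbb E\tau\ge\sum_{t\ge0}(1-t\varepsilon)_+\ge1/(2\varepsilon)$.

Asymptotic notation may hide dependence on $k$ and $m$, and on nothing else. Section 6 lists the notation.

## 3 The Cost of Reranking

We first treat exact scores, adding structure in two steps. We then turn to sampled scores.

### 3.1 Exact Entropy Search

**Theorem 3.1** (Arbitrary Proposals)**.** *Let $\gamma_k=k-1-\ln k$ and $n\ge2$. On every $n$-solvable instance, exact entropy search satisfies*
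$$\mathbb E\tau\le4n\exp\big(\gamma_kn+2(k-1)\sqrt n\big).$$
*On some $n$-solvable instance with two actions,*
$$\mathbb E\tau\ge\tfrac14\exp\big(\gamma_k(n-1)-2(k-1)\sqrt n\big).$$

Even choosing the better of two questions can thus turn $n$ rounds into roughly $(e/2)^n$. The proof is in Section 7.1.

For static proposals, the order of the questions cannot derail the policy. We can then track which questions the agent still owes to ReAct.

Discard questions with $\omega(q)=0$ and put $\rho_h=\sigma_h/\omega$. Start from any history, and hold the rounds at the jumps of an independent Poisson process of rate one. The expected clock time to finish equals the expected number of rounds. Let $h_t$ be the history at clock time $t$, and define the *debt*
$$d_t(q)=\Big(n-\int_0^t\rho_{h_s}(q)\,ds\Big)_+.$$
Let $R(d)$ be a fresh random set containing each $q$ independently with probability $1-e^{-\omega(q)d(q)}$. Let $V(h,d)$ be the probability, given $h$, that also asking $R(d)$ makes the history sufficient.

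**Lemma 3.2** (Debt)**.** *On a static $n$-solvable instance, under either form of entropy search:*

1. *$V_t=V(h_t,d_t)$ is a submartingale with $V_0\ge1/4$.*
2. *$\omega\{q:d_t(q)>0\}\le(n/t)^{1/(k-1)}$ for all $t>0$.*

**Theorem 3.3** (Static Proposals)**.** *On every static $n$-solvable instance, both forms of entropy search satisfy $\mathbb E\tau\le(8n)^k$. For every $n\ge4$, there is such an instance with two actions on which exact entropy search has $\mathbb E\tau\ge\frac14(n/4)^k$.*

Both proofs are in Section 7.2. The possible benefit is much smaller than this loss. Static reranking saves at most a factor $k$, because its $k\tau$ candidates form a sufficient ReAct dialogue.

An *identification instance* has $Y$ uniform and $X$ an injective function of $Y$. The circular-shift puzzle of Anonymous [2025] is an example, when the shift is uniform and all rotations are distinct.

**Theorem 3.4** (Identification)**.** *Over all $n$ and all static $n$-solvable identification instances with at most $A$ actions, exact entropy search satisfies*
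$$\sup\frac{\mathbb E\tau}{n}=\Theta\Big(\frac{\ln\ln A}{\ln\ln\ln A}\Big)\qquad(A\to\infty).$$

The slowdown is therefore unbounded even without noise. We prove this in Section 7.3.

### 3.2 Sampled Entropy Search

Let $\hat H$ be the empirical entropy of $m$ independent samples from $\pi$. Denote its law by $P_\pi$ and its mean by $\eta(\pi)$.

**Lemma 3.5** (The Mean Controls the Law)**.** *For a random distribution $\Pi$ with mean $\pi$, on any finite set,*
$$\mathrm{TV}(\mathbb EP_\Pi,\,P_\pi)\le4m^2\big(\eta(\pi)-\mathbb E\eta(\Pi)\big).$$

The bound is linear in the entropy reduction, whereas Pinsker's inequality would give a square root. It can therefore be summed over an infinite dialogue. Define
$$D=\mathbb E\sum_{t\ge0}\mathrm{TV}(\sigma_{h_t},\omega_{h_t}),$$
where $t$ now counts rounds. If each question is optimally coupled with a proposal at the same history, $D$ is the expected number of rounds in which they differ. We call these rounds *overrides*.

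**Theorem 3.6** (Bounded Overrides)**.** *On every instance, sampled entropy search satisfies*
$$D\le a\,(33k^2m^2\ln m)^{k+1}.$$
*If $m=2$, then $D\le ka$.*

These bounds do not involve the horizon, the number of features, the number of actions, or $\mathbb H(Y)$. The proofs are in Section 7.4.

**Theorem 3.7** (Linear Dialogue Length)**.** *On every $n$-solvable instance, sampled entropy search satisfies*
$$\mathbb E\tau\le2n(1+D)=O(na).$$
*For every $n\ge4$ and $a\ge1$, some $n$-solvable instance has $\mathbb E\tau=\Omega(n\min\{a,e^{n/800}\})$. For static proposals, the upper bound improves to $O(n+a)$.*

The proof is in Section 7.5. Taking $n$ large shows that the order $a$ in Theorem 3.6 is also optimal.

## 4 Hard Instances

A *key* is a question whose answer is $Y$. A *blank* has a constant answer. A *leak of rate $r$* answers $Y$ with probability $r$, in which case it *fires*, and otherwise answers "I don't know". Leaks fire independently of each other and of all other variables. A leak not yet asked has gain $r\,\mathbb H(\pi_h)$.

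**Groundwork** (Theorem 3.1). Let $Y$ be a fair bit and $w=n-1$. There is a key, and a leak $(t,j)$ of rate $rj/J$ for each round $t\le T$ and *type* $j\in\{1,\dots,J\}$. In round $t$, the policy proposes the key if $t>T$. It also proposes the key if the last $w$ questions were leaks whose types satisfy
$$\textstyle\sum\ln(J/j)\ge w-2\sqrt w.\tag{1}$$
Otherwise it proposes $(t,j)$ with $j$ uniform. The policy thus thinks of the decisive question only after enough questions of low gain.

**Two shares** (Theorem 3.3). Let $Y=B_1\oplus B_2$ for independent fair bits. Each share $B_i$ is a question with proposal probability $3/(2n)$. The remaining probability is uniform on $M$ leaks of rate $r$.

**Blocks** (Theorem 3.4). For large $J$, put $\ell=4J$, $n=J^6$, $M=n^2$ and $p=4\ell/n$. Take a field $\mathbb F$ with $2\ell\le|\mathbb F|\le4\ell$. The action is a list of independent uniform polynomials over $\mathbb F$ of degree below $\ell$, arranged in $J$ blocks. Block $j$ has $M$ groups of $u_j=(2M)^{J-j}$ polynomials each.

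Question $(j,x)$ reveals the values at $x\in\mathbb F$ of all polynomials in block $j$. It has proposal probability $p/|\mathbb F|$. The remaining probability is uniform on $M$ *decoys*. Decoy $i$ reveals the $i$-th group of every block.

**Epochs** (Theorem 3.7). Let $Y$ be uniform on $100kam^2$ actions. There is a key, a blank, and a separate leak of rate $1/(2a)$ for each round $t\le T$. After round $T$, the policy proposes the key.

Earlier rounds are divided into epochs of length $\ell=\lfloor n/2\rfloor$. In the first $\ell-1$ rounds of an epoch, the policy proposes the blank or that round's leak with equal probability. In the last round it proposes the key. However, if the first $j$ rounds of the epoch ever contain more than $0.54j+3$ asked leaks, the epoch *aborts*. Only blanks are then proposed until the next epoch.

## 5 Conclusion, Limitations, and Future Work

Improving every question can lengthen a dialogue exponentially. A finite number of rollouts prevents this, because each override must be paid for by a reduction in uncertainty that the rollouts can detect. Anonymous [2025] suggest replacing rollouts with a value network to save computation. Our results show that a perfectly accurate network would lose the linear guarantee.

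These are worst-case statements about designed instances, and they do not contradict the gains measured on short dialogues. We assume a calibrated simulator and independent scoring of duplicate candidates. For $m>2$, our constant in Theorem 3.6 is exponential in $k$. We do not know whether a bound polynomial in both $k$ and $m$ holds. We also do not claim that the static bound $O(n+a)$ is tight.

## References

Anonymous. Gathering context that supports decisions via entropy search with language models. Submitted to the EXAIT Workshop at ICML, 2025.

A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. In *ICML*, 2025.

Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? In *COLT*, 2015.

D. Choudhury et al. BED-LLM: Intelligent information gathering with LLMs and Bayesian experimental design. arXiv:2508.21184, 2025.

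U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4):964–984, 2006.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NeurIPS*, 2010.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005.

R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, 2020.

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.

T. Rainforth, R. Cornish, H. Yang, A. Warrington, and F. Wood. On nesting Monte Carlo estimators. In *ICML*, 2018.

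T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 20(2):390–394, 1983.

J. Wang, T. Zollo, R. Zemel, and H. Namkoong. Adaptive elicitation of latent information using natural language. arXiv:2504.04204, 2025.

## 6 Notation

| Symbol | Meaning |
|---|---|
| $k,\ a,\ m$ | Candidates per round, answers per candidate, actions per answer |
| $n,\ \tau$ | Solvability parameter, questions until sufficiency |
| $\omega_h,\ \sigma_h,\ \rho_h$ | Proposal law, law of the question asked, ratio $\sigma_h/\omega_h$ |
| $\pi_h,\ g_h(q)$ | Posterior of the action, gain of a question |
| $d_t,\ V_t$ | Debt, probability of sufficiency once the debt is paid |
| $\eta(\pi),\ D$ | Mean empirical entropy, expected number of overrides |

## 7 Theoretical Results

### 7.1 Arbitrary Proposals

*Proof of Theorem 3.1.* **Upper bound.** At a history $h$, partition $(0,1)$ into intervals, one for each value of the gain in increasing order. Give each interval the $\omega_h$-mass of its gain class. ReAct can draw a uniform $U$ and then sample from $\omega_h$ conditioned on the class containing $U$. Exact entropy search does the same with $U$ replaced by the maximum of $k$ uniforms, which has density $ku^{k-1}$.

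Over $n$ rounds, the likelihood ratio of entropy search to ReAct is therefore
$$k^ne^{-(k-1)G},\qquad G=\sum_{t=1}^n\ln(1/U_t).$$
Under ReAct, $G$ has mean and variance $n$, so $\mathbb P(G>n+2\sqrt n)\le1/4$. Hence, with probability at least $1/4$, ReAct finishes and has $G\le n+2\sqrt n$. Entropy search thus finishes within $n$ rounds with probability at least $\frac14\exp(-\gamma_kn-2(k-1)\sqrt n)$, from any history. Apply (U).

**Lower bound.** Take the groundwork instance with
$$\varepsilon=e^{-\gamma_kw+2(k-1)\sqrt w},\qquad r=\min\{\varepsilon,1\},\qquad T=\lceil1/\varepsilon\rceil.$$
Draw ReAct's next $w$ types in advance as $\lceil JU_t\rceil$. If they satisfy (1), the key is asked within $n$ rounds. As $J\to\infty$, the left side of (1) converges almost surely to $\sum\ln(1/U_t)$. By Chebyshev's inequality, this limit exceeds $w-2\sqrt w$ with probability at least $3/4$. The instance is therefore $n$-solvable for large $J$.

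Before $\tau$, the posterior is uniform and the gain of a new leak increases strictly with its type. Entropy search therefore asks types $\lceil JU_t\rceil$, where the $U_t$ are independent with density $ku^{k-1}$. We have $\ln(J/\lceil JU_t\rceil)\le\ln(1/U_t)$ and $\mathbb EU_t^{1-k}=k$. By Markov's inequality, any fixed window satisfies (1) with probability at most
$$k^we^{-(k-1)(w-2\sqrt w)}=\varepsilon.$$
Finishing requires the key or a fired leak. Thus $\mathbb P(\tau=t)\le2\varepsilon$ for $t\le T$, and (L) gives $\mathbb E\tau\ge1/(4\varepsilon)$. □

### 7.2 Static Proposals

*Proof of Lemma 3.2.* The set $R(d_0)$ has the law of the set hit by a $\mathrm{Poisson}(n)$ number of draws from $\omega$. That number is at least $n$ with probability at least $1/2$. Solvability gives $V_0\ge1/4$.

Define $V^q(h,d)$ like $V(h,d)$, but with $q$ forced into $R(d)$. Then $V^q\ge V$. Conditioning on whether $q\in R(d)$ and differentiating gives
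$$\frac{\partial V}{\partial d(q)}=\omega(q)(V^q-V).$$
Between rounds, $d_t(q)$ falls at rate at most $\rho_{h_t}(q)$. So $V_t$ falls at rate at most
$$\sum_q\sigma_{h_t}(q)(V^q-V).$$
Asking $q$ replaces $V$ by a variable with conditional mean $V^q$. Since rounds occur at rate one, the jumps contribute exactly the displayed amount of upward drift. This proves part 1.

For part 2, every set $S$ satisfies $\sigma_h(S)\ge\omega(S)^k$, because the winner lies in $S$ whenever all candidates do. Along any trajectory, take $S=\{q:d_t(q)>0\}$. Then
$$n\,\omega(S)\ge\int_0^t\sigma_{h_s}(S)\,ds\ge t\,\omega(S)^k.\qquad\square$$

*Proof of Theorem 3.3.* **Upper bound.** Put $t=n(8n)^{k-1}$. By Lemma 3.2, the probability that $R(d_t)$ is nonempty is at most $\sum_q\omega(q)d_t(q)\le1/8$. Therefore
$$\tfrac14\le\mathbb EV_t\le\mathbb P(h_t\text{ is sufficient})+\tfrac18.$$
This holds from every starting history. Applying (U) in clock time gives $\mathbb E\tau\le8t=(8n)^k$.

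**Lower bound.** Take the two-shares instance with $r=(4/n)^k$ and $M=n\lceil1/r\rceil$. In $n$ rounds, ReAct misses a share with probability at most $2e^{-3/2}<1/2$. So the instance is $n$-solvable.

Let $\tau'\le\tau$ be the first round in which a share is asked or a leak fires. Until then, each share has gain zero and each new leak has positive gain. A share can win only if all candidates are shares or used leaks. In rounds $t\le1/r$, this has probability at most $(3/n+t/M)^k\le r$. Hence $\mathbb P(\tau'=t)\le2r$, and (L) applies. □

### 7.3 Identification

*Proof of Theorem 3.4.* **Upper bound.** Work in clock time from any history, with natural filtration $\mathcal F_t$. Write
$$H_t=\mathbb H(\pi_{h_t}),\qquad g_t=g_{h_t},\qquad\bar g_t=\sum_q\sigma_{h_t}(q)g_t(q).$$
Then $H_t+\int_0^t\bar g_s\,ds$ is a martingale. Each $g_t(q)=\mathbb H(X_q\mid h_t)$ is a supermartingale. Posteriors are uniform on shrinking sets, so their entropy never increases, and it is at least $\ln2$ before sufficiency.

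We need two observations. First,
$$g_t(q)>2\bar g_t\quad\Longrightarrow\quad\rho_{h_t}(q)\ge1.\tag{2}$$
Indeed, $\bar g_t$ is the expected largest gain among $k$ candidates. By Markov's inequality, $k-1$ competitors all have gain below $g_t(q)$ with probability at least $1/2$. Thus $\rho_{h_t}(q)\ge k/2$.

Second, with $G_t=\sum_q\omega(q)d_t(q)g_t(q)$,
$$V_tH_t\le G_t.\tag{3}$$
To see this, consider the expected entropy reduction from asking $R(d_t)$. It is at least $V_tH_t$, since the entropy drops to zero with probability $V_t$ and never rises. It is at most $G_t$ by subadditivity of entropy.

Fix an integer $J\ge1$. Put $t_j=2n(J+j)$ for $0\le j\le J$, and $\delta=(2J)^{-1/(k-1)}$. After time $t_0$, the questions with positive debt have $\omega$-mass at most $\delta$.

If $d_{t_{j+1}}(q)>0$, then $\rho_{h_s}(q)<1$ for at least $n$ units of time in $[t_j,t_{j+1}]$. Since debts are at most $n$, (2) gives
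$$d_{t_{j+1}}(q)\le\int_{t_j}^{t_{j+1}}\mathbf 1\{d_s(q)>0,\ g_s(q)\le2\bar g_s\}\,ds.$$
Multiply by $\omega(q)g_{t_{j+1}}(q)$, use $\mathbb E[g_{t_{j+1}}(q)\mid\mathcal F_s]\le g_s(q)$ inside the integral, and sum over $q$. We obtain
$$\mathbb E[G_{t_{j+1}}\mid\mathcal F_{t_j}]\le2\delta\,\mathbb E\Big[\int_{t_j}^{t_{j+1}}\bar g_s\,ds\Bigm|\mathcal F_{t_j}\Big]\le2\delta H_{t_j}.\tag{4}$$

Let $E_j$ be the event that $V_{t_i}\ge1/8$ for all $i\le j$. Optional stopping gives $\frac14\le\mathbb P(E_J)+\frac18(1-\mathbb P(E_J))$, so $\mathbb P(E_J)\ge1/7$. By (3) and (4),
$$\mathbb E[H_{t_{j+1}}\mathbf 1_{E_{j+1}}]\le8\,\mathbb E[G_{t_{j+1}}\mathbf 1_{E_j}]\le16\delta\,\mathbb E[H_{t_j}\mathbf 1_{E_j}].$$
Consequently $h_{t_J}$ is sufficient with probability at least $\frac17-(16\delta)^J\log_2A$. This is at least $1/14$ for some $J=O(\ln\ln A/\ln\ln\ln A)$. By (U), $\mathbb E\tau\le56nJ$.

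**Lower bound.** Take the blocks instance. Call a block *complete* once it has been asked at $\ell$ distinct points. These values determine its polynomials.

Each ReAct round adds a new point to a given incomplete block with probability at least $p/2$. A $\mathrm{Bin}(n,p/2)$ variable has mean $2\ell$, and by Chebyshev's inequality it falls below $\ell$ with probability at most $2/\ell=1/(2J)$. A union bound shows that the instance is $n$-solvable.

Run exact entropy search for $T=\lfloor Jn/(16k)\rfloor$ rounds. Since $T<M$, some decoy remains unasked, so finishing requires all blocks to be complete.

Call the first incomplete block *current*, and suppose it is block $j$. A new decoy has gain at least $u_j\ln|\mathbb F|$. A question about a later block has gain at most $Mu_{j+1}\ln|\mathbb F|=\frac12u_j\ln|\mathbb F|$. It can therefore win only if no candidate is a new decoy. The probability that this ever happens is at most
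$$T(Jp+T/M)^k\le Jn(17J^2/n)^2=289/J\le1/4$$
for large $J$.

Outside this event, finishing requires $J\ell$ questions about the current block. Their expected number is at most $Tkp\le J\ell/4$. Markov's inequality now gives $\mathbb P(\tau>T)\ge1/2$, so $\mathbb E\tau\ge Jn/(32k)$.

Finally, the logarithm of the number of actions is at most $\ell(2M)^J\ln|\mathbb F|=e^{O(J\ln J)}$. We may thus take $J=\Omega(\ln\ln A/\ln\ln\ln A)$. □

### 7.4 Bounded Overrides

*Proof of Lemma 3.5.* Let $F$ be a function of the count vector of the sample, and let $v$ be a direction with $\sum_yv_y=0$. The second derivative of $\pi\mapsto\mathbb E_\pi F$ along $v$ equals $m(m-1)\,\mathbb EB_F(N)$. Here $N$ counts $m-2$ samples from $\pi$, and
$$B_F(N)=\sum_{y,y'}v_yv_{y'}F(N+e_y+e_{y'}).$$
Fix $N$ and put $Q=\sum_yv_y^2/(N_y+1)$.

Write $\hat H$ as $\ln m-\frac1m\sum_y\phi(\text{count of }y)$, where $\phi(j)=j\ln j$. In $B_{\hat H}$, all terms that do not depend on both $y$ and $y'$ cancel, because $\sum_yv_y=0$. Only the diagonal second differences remain. By Jensen's inequality,
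$$\phi(j+2)-2\phi(j+1)+\phi(j)=\int_0^1\!\!\int_0^1\frac{ds\,dt}{j+s+t}\ge\frac1{j+1}.$$
Hence $B_{\hat H}(N)\le-Q/m$.

Now take $F=\mathbf 1\{\hat H\in E\}-\frac12$ for any set $E$. Let $O=\{y:N_y>0\}$, and merge the labels outside $O$ into one symbol $*$, with weight $v_*=-\sum_{y\in O}v_y$. Since $F$ is symmetric in the labels, $F(N+e_y+e_{y'})$ depends only on the merged symbols, except when $y=y'\notin O$. Each exception changes the value by at most one. Therefore
$$|B_F(N)|\le\frac12\Big(|v_*|+\sum_{y\in O}|v_y|\Big)^2+\sum_{y\notin O}v_y^2\le2\Big(\sum_{y\in O}|v_y|\Big)^2+\sum_{y\notin O}v_y^2\le4mQ.$$
The last step is Cauchy–Schwarz, using $\sum_{y\in O}(N_y+1)\le2m$.

Thus $|B_F|\le-4m^2B_{\hat H}$, and both functions $4m^2\eta(\pi)\pm P_\pi(E)$ are concave. Jensen's inequality for these two functions proves the lemma. □

For the next step we use Theorem 1 of Feige [2006]: if $W$ is a sum of independent nonnegative variables, each with mean at most one, then for every $\delta>0$,
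$$\mathbb P(W<\mathbb EW+\delta)\ge\min\{\delta/(1+\delta),\,1/13\}.$$

Fix a history $h$. Let $Z_q$ be the score of question $q$. Let $Z_0$ be a *placebo* score, computed from $a$ batches drawn directly from $\pi_h$. Put
$$b_q=\mathbb EZ_0-\mathbb EZ_q,\qquad\theta=\frac1{32k^2m^2},\qquad c=33k^2m^2\ln m.$$
The posterior after a simulated answer has mean $\pi_h$. Applying Lemma 3.5 to each of the $a$ independent batches gives
$$\mathrm{TV}(Z_q,Z_0)\le4m^2b_q.\tag{5}$$
In particular, $b_q\ge0$.

**Lemma 7.1** (Comparing Scores)**.** *Fix the $k$ candidates, with values $b_1,\dots,b_k$.*

1. *If all $b_j\le4\theta$, then each candidate wins with probability at least $c^{-k}$.*
2. *If $b_i>4\theta$, then with probability at least $c^{-k}$, candidate $i$ strictly beats every $j$ with $b_j\le b_i/4$.*

*Proof.* With independent placebo scores, each candidate wins with probability $1/k$. In part 1, (5) changes this by at most $16km^2\theta=1/(2k)$, and $1/(2k)\ge c^{-k}$.

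For part 2, any score $Z$ is a sum of independent variables $W_l\in[0,\ln m]$. Apply Feige's theorem to the variables $1\pm(W_l-\mathbb EW_l)/\ln m$, with $\delta=\theta/\ln m$. It shows that each of the events $Z<\mathbb EZ+\theta$ and $Z>\mathbb EZ-\theta$ has probability at least $1/c$.

Require the first event for candidate $i$ and the second for each $j$ in the statement. By independence, all of them hold with probability at least $c^{-k}$. In that case
$$Z_i<\mathbb EZ_0-b_i/2<Z_j.\qquad\square$$

*Proof of Theorem 3.6.* Let $\bar b_h=\sum_q\omega_h(q)b_q$. With placebo scores, the winner has law $\omega_h$. So (5) gives
$$\mathrm{TV}(\sigma_h,\omega_h)\le4km^2\,\bar b_h.\tag{6}$$

Apply Lemma 7.1 to a candidate with the largest $b_i$. In either case, with probability at least $c^{-k}$, the winner's value is at least a quarter of the largest. Hence
$$\sum_q\sigma_h(q)b_q\ge\frac{\bar b_h}{4c^k}.$$
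Given $h$, the real answer is independent of the simulations. The left side is therefore the expected decrease of $a\,\eta(\pi_h)$ in this round. That quantity stays in $[0,a\ln m]$, so
$$\mathbb E\sum_{t\ge0}\bar b_{h_t}\le4c^ka\ln m.\tag{7}$$
Combining (6) and (7) gives $D\le16km^2c^ka\ln m\le ac^{k+1}$.

For $m=2$, the winner is the candidate with the most agreeing pairs. This number is $\mathrm{Bin}(a,z_q)$, where
$$z_q=\mathbb E\|\pi_{h,(q,X_q)}\|_2^2\ge z_0=\|\pi_h\|_2^2.$$
The placebo comparison gives $\mathrm{TV}(\sigma_h,\omega_h)\le ka\sum_q\omega_h(q)(z_q-z_0)$. The ratio $\sigma_h(q)/\omega_h(q)$ is a nondecreasing function of $z_q$, so replacing $\omega_h$ by $\sigma_h$ can only increase this sum. The sum then equals the expected increase of $\|\pi_h\|_2^2\in[0,1]$. Adding over rounds gives $D\le ka$. □

### 7.5 Dialogue Length with Sampled Scores

*Proof of Theorem 3.7.* **Upper bound.** Divide the dialogue into stretches of $n$ rounds. Let $D_j$ be the sum of $\mathrm{TV}(\sigma_{h_t},\omega_{h_t})$ over $jn\le t<(j+1)n$. Start a copy of ReAct at $h_{jn}$, and couple it optimally with entropy search until they first differ. This gives
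$$\mathbb P(\tau\le(j+1)n\mid h_{jn})\ge\tfrac12-\mathbb E[D_j\mid h_{jn}].$$
Multiply by $\mathbf 1\{\tau>jn\}$, take expectations, and sum over $j\ge0$. We get $1\ge\frac12\sum_j\mathbb P(\tau>jn)-D$, and hence $\mathbb E\tau\le2n(1+D)$.

**Static proposals.** Call a round *calm* if $\bar b_h\le\theta/k$. By (7), the expected number of other rounds is $O(a)$.

In a calm round, all $k-1$ competitors of a given candidate have $b_j\le\theta$ with probability at least $1/k$, by Markov's inequality and a union bound. By Lemma 7.1, that candidate then wins with probability at least $c^{-k}$, whatever its own value. Summing over the $k$ positions gives $\sigma_h\ge c^{-k}\omega$.

We may therefore implement each calm round so that, with probability $c^{-k}$, it asks the next entry of an independent list of draws from $\omega$. This list is a ReAct dialogue, so at most $2n$ entries are used by time $\tau$ in expectation. The expected number of calm rounds up to $\tau$ is thus at most $2nc^k$.

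**Lower bound.** Take the epochs instance, and let $S_j$ count the leaks asked in the first $j$ rounds of an epoch. Under ReAct, Hoeffding's lemma shows that $\exp(0.32(S_j-0.54j))$, stopped at an abort, is a supermartingale. An epoch therefore aborts with probability at most $e^{-0.96}<1/2$. Any $n$ consecutive rounds contain a whole epoch or a round after $T$. So the instance is $n$-solvable.

Now consider sampled entropy search before $\tau$, in a round that proposes a blank or a leak. Except with probability $0.01$, no batch of uniformly sampled actions contains a repeat. Each score is then $\ln m$ times the number of simulated answers that did not fire.

Break ties by a random ordering of the candidates. With these scores, a leak wins if the first candidate is a leak. A leak also wins if the first is a blank and the second is a leak that fired in simulation. A leak is therefore asked with probability at least
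$$\tfrac12+\tfrac14(1-e^{-1/2})-0.01>0.58.$$
Apply Hoeffding's lemma to $e^{-0.16S_j}$. The probability that an epoch passes $j\le\ell-1$ rounds without aborting or finishing is at most
$$e^{0.48-0.0032j}\le2e^{-j/400}.$$
An epoch thus asks $O(1)$ leaks in expectation before finishing, and each fires with probability $1/(2a)$. It reaches the key unfinished with probability $O(e^{-n/800})$. So each epoch finishes the dialogue with conditional probability at most $\varepsilon=C(1/a+e^{-n/800})$, for an absolute constant $C$.

Choose $T=\ell\lceil1/\varepsilon\rceil$ and apply (L) to the number of epochs. This gives $\mathbb E\tau\ge\ell\,(1/(2\varepsilon)-1)$, which is the claimed bound when $\varepsilon\le1/4$. Otherwise $\min\{a,e^{n/800}\}$ is bounded. In that case, use the policy that proposes the key in every $n$-th round and blanks in all others, for which $\tau=n$. □

## 8 Other Related Works

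### 8.1 Greedy Experiment Design

Known guarantees for greedy information gain use submodularity [Krause and Guestrin, 2005, Wang et al., 2025] or conditions on the noise [Chen et al., 2015]. Golovin et al. [2010] show that it can otherwise be far from optimal, and parity is the standard obstruction. For uniform identification, Li et al. [2020] determine the ratio between greedy search over all questions and the optimal decision tree. The closest algorithm to the one studied here is stochastic greedy [Mirzasoleiman et al., 2015], which maximizes a submodular function over random candidate sets. In the setting of Theorem 3.4, the usual submodular argument gives a factor $O(\ln\ln A)$. It gives no bound in our other settings. The geometric weights in the blocks instance follow the classical bad examples for greedy set cover.

### 8.2 Best-of-$k$ Sampling and Couplings

Anonymous [2025] and Choudhury et al. [2025] both rerank sampled questions. The quantile representation in Section 7.1 is standard, and Beirami et al. [2025] use it to bound the divergence of best-of-$k$ from its proposal law. Our exponent $\gamma_k$ is the divergence between the two rank distributions in the opposite direction. Debts adapt the exposure clocks of Sellke [1983]. Haghtalab et al. [2021] embed an adaptively chosen sample in a larger independent one. Lemma 3.2 serves the reverse purpose, recovering the value of an independent sample from a larger adaptive one.

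### 8.3 Entropy Estimation

Paninski [2003] studies the mean empirical entropy as a Bernstein polynomial, a viewpoint we use in Lemma 3.5. Rainforth et al. [2018] give convergence rates for nested Monte Carlo. These works measure the accuracy of one estimate. To our knowledge, Theorem 3.6 is the first bound on the total influence that such estimates can have on an adaptive dialogue.
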